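# Private Gossip Regression with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear regression in a network of $N$ agents that gossip over a graph and keep their samples $\epsilon$-differentially private, with $\epsilon\le1$. The features are uniform in the $d$-dimensional unit ball, and the noise is bounded and has a known density. Without privacy, a sharp edge in this density permits errors far below $t^{-1/2}$ after $t$ samples. Adding Laplace noise to the labels erases the edge. We determine how much of the gain can be kept.

For densities proportional to $(1-|z|)^{\alpha-1}$ with $1\le\alpha<2$, for every $N$, and for all $t$ beyond an explicit burn-in, the minimax mean square error has order $\min\{1,\frac{d\epsilon^2}{N}(\frac{d}{t\epsilon^2})^{2/\alpha}\}$. The fast rate in $t$ therefore survives, while the fast rate in $N$ does not. For every density of bounded variation, with $t\ge d$ fixed and $N\to\infty$, we find the minimax error up to an absolute constant.

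The second result rests on a new mechanism, *planted posterior sampling*. It shows that for independent records of any kind, at any given parameter value, pure differential privacy attains an absolute fraction of the Fisher information matrix of every Rényi-private mechanism at the same privacy level.

## 1 INTRODUCTION

Liu, Liu and Başar [17] consider agents that receive streaming regression data and communicate along one random edge at a time. Their private gossip gradient descent (PGGD) adds Laplace noise to each label, and its stated error decays like $t^{-1/2}$ up to logarithms. Their model also assumes that the regression noise has bounded support. This can be a source of information in itself. With uniform noise, $n$ pooled samples give error of order $1/n$ in fixed dimension [12, 20]. That rate comes from the few samples nearest the edge of the support, and an estimate that depends on a few samples is hard to make private.

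We ask what the edge is worth to privacy-sensitive gossiping agents, and give two answers.

First, consider the noise densities $p_\alpha(z)=\frac\alpha2(1-|z|)^{\alpha-1}$ on $[-1,1]$, with $1\le\alpha<2$. After a burn-in, we find the minimax rate on every connected graph (Theorem 3.1 and Corollary 4.2). For uniform noise, the mean square errors have the following orders, whenever these are below one.

| Setting | Mean square error |
|---|---|
| Any estimator using only PGGD's perturbed labels | at least $d^2/(\epsilon^2Nt)$ |
| Optimal private gossip | $d^3/(\epsilon^2Nt^2)$ |
| One trusted curator holding all samples | $d^3/(\epsilon^2N^2t^2)$ |

Thus label perturbation loses a factor $t/d$. The absence of a curator costs a further factor $N$, which never disappears as $t$ grows.

Second, consider any noise density of bounded variation. For fixed $t\ge d$ and $N\to\infty$, the minimax error is determined, up to an absolute constant, by a truncated Fisher information (Theorems 4.1 and 6.1). In both answers the algorithms protect features as well as labels, while the lower bound allows public features.

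The second answer needs a purely private substitute for the Gaussian mechanism that loses no factor depending on the dimension. Theorem 5.1 supplies one for arbitrary independent records. It does not concern regression specifically, and may be of separate interest.

Estimation of a scalar uniform endpoint has been studied under central privacy [13] and local privacy [18]. Laplace perturbation of labels is rate-optimal for well-conditioned regression when labels are privatized separately [6]. For agents with many samples, rates up to logarithms are known for regular models under $(\epsilon,\delta)$-privacy [4, 11, 14], and pure privacy attains the optimal rate in federated density estimation [5]. We know of no earlier federated rates for non-regular regression.

For worst-case linear queries, pure privacy is provably costlier than approximate privacy: $d$ random sign queries on $n\ge2d$ types require an extra factor $\min\{d,\log(n/d)\}$ in squared error [9]. Theorem 5.1 avoids this obstruction because it reproduces only the influence of each record under a reference law.

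Several of our tools are borrowed. Section 3 applies the exponential mechanism [16] to a variant of regression depth [19]. Section 4 follows the van Trees approach to private lower bounds [4, 7] and uses Hampel's clipped score [8]. Section 5 combines private posterior sampling [22], the planting idea from random constraint satisfaction [1], and the maximal-correlation analysis of Gibbs samplers [15]. We make no claim that our mechanisms can be sampled in polynomial time.

## 2 PROBLEM FORMULATION

The agents are the vertices of a connected graph. At each step one uniformly random edge is activated, independently of the data. In an averaging step, its endpoints replace their values by their mean. Let $\lambda_2$ be the second largest eigenvalue of the expected averaging matrix. After $s$ such steps, agent $i$ holds a combination of the initial values with weights $A_{ik}$ satisfying [2]

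$$\sum_kA_{ik}=1,\qquad \mathbb E\sum_k(A_{ik}-1/N)^2\le\lambda_2^s. \tag{1}$$

At each time, every agent receives an independent record $(x,y)$, where

$$y=x^\top\theta^*+z,\qquad \|\theta^*\|\le1.$$

Here $x$ is uniform in the unit ball of $\mathbb R^d$, so $\mathbb Exx^\top=I/(d+2)$. The noise $z$ is independent of $x$ and has a known mean-zero density $p$ supported in $[-1,1]$.

The *transcript* of a protocol consists of the activations, the messages and the reported estimates $\vartheta_i$. Each message or estimate is computed by one agent from its records, its private randomness and the earlier transcript. The *risk* of agent $i$ is $\sup_{\|\theta^*\|\le1}\mathbb E\|\vartheta_i-\theta^*\|^2$.

Fix $0<\epsilon\le1$. Let $Q,Q'$ be the laws of the transcript on two data sets that differ in one record. We use two notions of privacy.

- A protocol is *$\epsilon$-private* if always $Q\le e^\epsilon Q'$.
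- It is *$\epsilon$-Rényi private* if always $\chi^2(Q\|Q')\le e^{\epsilon^2}-1$. Note that $e^{\epsilon^2}-1\le2\epsilon^2$.

The first notion implies the second, as does $(\epsilon^2/2)$-concentrated privacy [3]. Under *label privacy*, as in [17], all features are public and only changes of one label are protected.

For $\kappa>0$, define the *truncated Fisher information*

$$J_p(\kappa)=\sup_\psi\frac{(\mathbb E\psi'(z))^2}{\mathbb E\psi(z)^2+\kappa}, \tag{2}$$

where $\psi$ ranges over smooth functions with bounded derivatives and $|\psi|\le1$. At $\kappa=0$ this is Huber's variational form of the Fisher information [10]. If $p$ has bounded variation, then $J_p(\kappa)$ is finite for $\kappa>0$, even when the Fisher information is infinite.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 GOSSIP DEPTH SAMPLING

In this section $p=p_\alpha$ with $1\le\alpha<2$. For a batch of $n\ge4d/\epsilon^2$ records, put

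$$\kappa=\frac d{n\epsilon^2},\qquad w=\kappa^{1/\alpha}\le\frac12,\qquad \psi(s)=\operatorname{sign}(s)\,\mathbf 1\{|s|>1-w\}.$$

Thus $\psi$ marks the fraction $\kappa$ of the noise distribution nearest the edges. The following score measures how unevenly the marked residuals are spread:

$$D(\theta)=\max_{u\in\mathbb R^d}\sum_{j=1}^n\operatorname{sign}(x_j^\top u)\,\psi(y_j-x_j^\top\theta).$$

**Algorithm 1 (Gossip Depth Sampling).** For $n=1,2,4,\dots$, every agent does the following.

1. At time $2n$, form $D$ from the records received in $(n,2n]$. Draw $\hat\theta$ from the density proportional to $e^{-\epsilon D/4}$ on $B=\{\|\theta\|\le2\sqrt d\}$. If $n<4d/\epsilon^2$, set $\hat\theta=0$ instead.
2. During $(2n,4n]$, average these vectors by gossip.
3. During $[4n,8n)$, report the result, projected onto the unit ball.

Each contact carries one vector in each direction.

**Theorem 3.1.** *Algorithm 1 is $\epsilon$-private over the infinite horizon. If $p=p_\alpha$ with $1\le\alpha<2$, and*

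$$t\ge C\left(\frac d{\epsilon^2}+\frac{\log N}{\epsilon}+\frac{\log N}{1-\lambda_2}\right), \tag{3}$$

*then every agent's risk at time $t$ is at most*

$$C\min\left\{1,\ \frac{d\epsilon^2}N\Big(\frac d{t\epsilon^2}\Big)^{2/\alpha}\right\}.$$

We first analyze one draw. Put $r=\epsilon w\sqrt d$.

**Lemma 3.2.** *For $n\ge4d/\epsilon^2$,*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le Cr^2,\qquad \|\mathbb E\hat\theta-\theta^*\|\le4\sqrt d\,e^{Cd-c\epsilon n}.$$

*Proof.* Write $\theta=\theta^*+\Delta$ and $\beta=\epsilon/4$. On $B$ we have $\|\Delta\|\le3\sqrt d$. For $a\ge0$, symmetry of the noise gives

$$m(a):=\mathbb E\psi(z+a)=\Pr(|z-(1-w)|<a).$$

Integrating $p_\alpha$ shows that

$$m(a)\le2(aw^{\alpha-1}+a^\alpha)\quad(a\ge0),\qquad m(a)\ge\tfrac12\max\{aw^{\alpha-1},a^2\}\quad(0\le a\le\tfrac12).$$

Let $\mu(\Delta)=\mathbb E\,m(|x^\top\Delta|)$. The fourth moment of $x^\top\Delta$ is at most three times its squared variance. By the Paley–Zygmund inequality, $|x^\top\Delta|\ge\|\Delta\|/(6\sqrt d)$ with probability at least $3/16$. Since $m$ is nondecreasing and $\epsilon nw^{\alpha-1}=d/(\epsilon w)$, we obtain, on $B$,

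$$\epsilon n\mu\ge cd\,\|\Delta\|/r,\qquad \mu\ge c\ \text{ if }\|\Delta\|\ge\sqrt d,\qquad \mu\le4\epsilon\kappa\ \text{ if }\|\Delta\|\le r. \tag{4}$$

*The score is large away from $\theta^*$.* Choosing $u=-\Delta$ bounds $D$ below by a sum of $n$ independent copies of a variable $U\in\{-1,0,1\}$. This variable satisfies $\mathbb EU=\mu$ and $\Pr(U=-1)\le\kappa/2$. Hence $\mathbb Ee^{-\beta U}\le1-\beta\mu/2+\kappa\beta^2$, and

$$\mathbb Ee^{-\beta D(\theta)}\le\exp(-\epsilon n\mu/8+d/16). \tag{5}$$

*The score is small near $\theta^*$.* Let $\|\Delta\|\le r$. For each $u$, every summand of $D$ has mean at most $\mu$. Symmetrization gives

$$\mathbb Ee^{\beta(D-n\mu)}\le\mathbb Ee^{2\beta M},$$

where $M$ is the same maximum with independent random signs attached to the summands.

Condition on the data, and let $k$ be the number of marked residuals. Homogeneous halfspaces have VC dimension $d$, so the conditional mean of $M$ is at most $C\sqrt{dk}$ [21, §8.3]. The bounded differences inequality then bounds the conditional mean of $e^{2\beta M}$ by

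$$\exp(2C\beta\sqrt{dk}+2\beta^2k)\le\exp(C^2d+3\beta^2k).$$

The count $k$ is binomial, with success probability at most $\mu+\kappa\le5\kappa$. Also $n\kappa\beta^2=d/16$ and $\beta n\mu\le d$. Therefore

$$\mathbb Ee^{\beta D(\theta)}\le e^{Cd}\qquad(\|\Delta\|\le r). \tag{6}$$

*Concentration.* Let $\Xi=\int_Be^{-\beta D}$, and let $V_r$ be the volume of a ball of radius $r$. Jensen's inequality on the ball $\|\Delta\|\le r$, together with (6), gives $\mathbb E\,\Xi^{-1}\le e^{Cd}/V_r$.

Put $\Phi=\epsilon n\mu/16$ and $\hat\Delta=\hat\theta-\theta^*$. By Jensen, Cauchy–Schwarz, (5) and (4),

$$\mathbb Ee^{\Phi(\hat\Delta)/2}\le(\mathbb E\,\Xi^{-1})^{1/2}\Big(\int_Be^{\Phi}\,\mathbb Ee^{-\beta D}\Big)^{1/2}\le e^{Cd}\Big(\frac1{V_r}\int_{\mathbb R^d}e^{-cd\|\Delta\|/r}\,d\Delta\Big)^{1/2}.$$

The last parenthesis equals $d!/(cd)^d\le c^{-d}$, so the whole expression is at most $e^{Cd}$. Markov's inequality and (4) yield

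$$\Pr(\|\hat\Delta\|\ge sr)\le e^{d(C-cs)},\qquad \Pr(\|\hat\Delta\|>\sqrt d)\le e^{Cd-c\epsilon n}.$$

The first estimate gives the second-moment bound.

*Bias.* The ball $\|\Delta\|\le\sqrt d$ lies in $B$. Restrict the sampling density to this ball and renormalize. The score is invariant under $(z_1,\dots,z_n,\Delta)\mapsto(-z_1,\dots,-z_n,-\Delta)$, so the restricted mean of $\Delta$ has expectation zero. The restriction changes the mean by at most $4\sqrt d$ times the removed mass. The second tail estimate completes the proof. ∎

*Proof of Theorem 3.1.* Changing one record changes $D$ by at most $2$. The sampling density therefore changes by a factor of at most $e^\epsilon$. Each record is used in at most one batch, and all later steps are post-processing. This proves privacy.

The report at time $t$ uses a batch of size $n>t/8$. The local draws are i.i.d. and independent of the gossip weights. By (1) and Lemma 3.2, the mean square error is at most

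$$Cr^2\big(1/N+\lambda_2^{2n}\big)+16d\,e^{Cd-c\epsilon n}.$$

Since $w\ge\kappa$, we have $r^2\ge d/(\epsilon n)^2$. Condition (3) thus makes the displayed expression at most $Cr^2/N$. The final projection does not increase the error and bounds its square by $4$. ∎

## 4 LOWER BOUND

The next result allows any amount of communication and interaction.

**Theorem 4.1.** *Suppose each agent has $t\ge d$ records, and put $\kappa=d/(t\epsilon^2)$. In every $\epsilon$-Rényi label-private protocol, every agent's risk is at least*

$$c\min\left\{1,\ \frac{d^2}{Nt\,J_p(\kappa)}\right\}.$$

*Proof.* We may project the estimate $\vartheta$ onto the unit ball. Convolving $p$ with a centered Gaussian density does not increase $J_p$: convolve $\psi$ with that density and apply Jensen's inequality. As the Gaussian variance tends to zero, the law of the data converges in total variation, uniformly in $\theta^*$. It therefore suffices to treat a smooth positive density with score $\rho=-p'/p\in L^2(p)$. Write $J=J_p(\kappa)$.

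*Splitting the score.* Choose $L>0$ such that $\mathbb E(|\rho|-L)_+=\kappa L$. Let $\psi$ be $\rho/L$ clipped to $[-1,1]$. Then

$$\mathbb E\psi\rho=L(\mathbb E\psi^2+\kappa).$$

Smooth approximation and integration by parts in (2) give $J\ge L^2(\mathbb E\psi^2+\kappa)$.

Put $\rho_2=L(\psi-\mathbb E\psi)$ and $\rho_1=\rho-\rho_2$. Both functions are centered, and

$$\mathbb E\rho_2^2\le J,\qquad \mathbb E|\rho_1|\le2\kappa L\le2\sqrt{\kappa J}. \tag{7}$$

*Information from one agent.* Give $\theta^*$ the prior

$$\pi_0(\theta)=\prod_{k=1}^d\sqrt d\cos^2(\pi\sqrt d\,\theta_k/2)\qquad\text{on }[-d^{-1/2},d^{-1/2}]^d.$$

It satisfies $\mathbb E\|\nabla\log\pi_0\|^2=\pi^2d^2$. Let $\mathcal G$ be generated by $\theta^*$, all features and the transcript. Let $X_i$ and $z_i$ be agent $i$'s feature matrix and noise vector, and define

$$R_i=\mathbb E[X_i^\top\rho(z_i)\mid\mathcal G].$$

The part of $R_i$ arising from $\rho_2$ has second moment at most $tJ$.

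For the other part, condition on $\theta^*$ and the features. Let $Q_s$ be the law of the transcript given $z_{ij}=s$, and let $Q=\int Q_s\,p(s)\,ds$. Joint convexity of $\chi^2$ gives $\chi^2(Q_s\|Q)\le2\epsilon^2$. Moreover,

$$\mathbb E[\rho_1(z_{ij})\mid\mathcal G]=\int\rho_1(s)\Big(\frac{dQ_s}{dQ}-1\Big)p(s)\,ds.$$

By Minkowski's inequality and (7), this has second moment at most $8\epsilon^2\kappa J$ under $Q$. The $\rho_1$ part of $R_i$ therefore has second moment at most

$$8t\epsilon^2\kappa J\,\mathbb E\|X_i\|_{\rm op}^2=8dJ\,\mathbb E\|X_i\|_{\rm op}^2\le CtJ.$$

Here we used the standard bound $\mathbb E\|X_i\|_{\rm op}^2\le C(1+t/d)$ for independent sub-Gaussian rows [21, §4.6]. Hence $\mathbb E\|R_i\|^2\le CtJ$.

*Combining the agents.* Given $\theta^*$ and the features, the likelihood of the transcript is a product of one factor per agent. The vectors $z_i$ thus remain independent given $\mathcal G$. For $i\ne k$, it follows that

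$$\mathbb E\langle R_i,R_k\rangle=\mathbb E\langle X_i^\top\rho(z_i),X_k^\top\rho(z_k)\rangle=0.$$

Each $R_i$ is also orthogonal to $\nabla\log\pi_0(\theta^*)$. Integration by parts in $\theta^*$ gives

$$d=\mathbb E\Big\langle\vartheta-\theta^*,\ \nabla\log\pi_0(\theta^*)+\sum_iR_i\Big\rangle.$$

By Cauchy–Schwarz, $\mathbb E\|\vartheta-\theta^*\|^2\ge d^2/(\pi^2d^2+CNtJ)$. ∎

**Corollary 4.2.** *Let $p=p_\alpha$ with $1\le\alpha<2$, and assume (3). The bound of Theorem 3.1 is minimax optimal up to a factor depending only on $\alpha$. This remains true if only Rényi label privacy is required.*

*Proof.* Put $w=\kappa^{1/\alpha}$. The variation of $p_\alpha$ on $\{|z|\ge1-w\}$, including any jumps, is $\alpha w^{\alpha-1}$. On the complement,

$$\int\frac{(p_\alpha')^2}{p_\alpha}\le\frac{2w^{\alpha-2}}{2-\alpha}.$$

Integration by parts gives, for every $\psi$ in (2),

$$|\mathbb E\psi'|\le\alpha w^{\alpha-1}+\Big(\frac{2w^{\alpha-2}}{2-\alpha}\,\mathbb E\psi^2\Big)^{1/2}.$$

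By Cauchy–Schwarz, $J_{p_\alpha}(\kappa)\le\big(4+\frac2{2-\alpha}\big)\kappa^{1-2/\alpha}$. Substitute this in Theorem 4.1. ∎

The other two rows of the table in Section 1 follow as well. PGGD adds noise with density proportional to $e^{-\epsilon|v|}$, so the combined noise has $|\rho|\le\epsilon$. The last step of the proof of Theorem 4.1 then gives risk at least $d^2/(\pi^2d^2+Nt\epsilon^2)$. The curator's rate is the case of a single agent with $Nt$ records.

## 5 PLANTED POSTERIOR SAMPLING

Algorithm 1 relies on symmetric noise and on each agent having enough data to locate $\theta^*$ by itself. We now develop a mechanism that needs neither.

Let $\xi_1,\dots,\xi_t$ be independent records with reference laws $P_1,\dots,P_t$ on standard Borel spaces. Suppose that functions $v_j$ with values in $\mathbb R^k$ satisfy

$$\|v_j(\xi)\|\le\epsilon\ \text{ for all }\xi,\qquad \mathbb Ev_j(\xi_j)=0,\qquad \sum_j\mathbb Ev_j(\xi_j)v_j(\xi_j)^\top\preceq I. \tag{8}$$

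The Gaussian mechanism releases $\sum_jv_j(\xi_j)+N(0,I)$. Its conditional mean given $\xi_j$ is $v_j(\xi_j)$, and its covariance is at most $2I$. We will reproduce both properties under pure privacy, with a larger constant in the second.

Let $\gamma=N(0,I_k)$. Define $\sigma(v,g)=\|v\|\sin(\langle v,g\rangle/\|v\|)$, with $\sigma(0,g)=0$, and put

$$h_j(g,\xi)=\frac1{10}\Big(\sigma(v_j(\xi),g)-\int\sigma(v_j,g)\,dP_j\Big).$$

Then $|h_j|\le\epsilon/5$, and $P_j^g:=(1+h_j(g,\cdot))P_j$ is a probability measure.

The algorithm first alters the records so that they have laws $P_j^{g_0}$ for a secret $g_0$. It then samples from the posterior of $g_0$.

**Algorithm 2 (Planted Posterior Sampling).**

1. Draw $g_0\sim\gamma$ and keep it secret.
2. Independently for each $j$, set $\tilde\xi_j=\xi_j$ with probability $\frac12(1+h_j(g_0,\xi_j))$. Otherwise draw $\tilde\xi_j$ afresh from $P_j^{g_0}$.
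3. Draw $g$ from the density proportional to $\prod_j(1+h_j(g,\tilde\xi_j))$ with respect to $\gamma$.
4. Release $Y=20\sqrt e\,\big((I-K)^{-1}\iota\big)(g)$.

Here $\iota(g)=g$, and $Kf(g_0)=\mathbb E[f(g)\mid g_0]$ is computed under the reference laws and applied coordinatewise. The operator $K$ does not depend on the data. We show below that $I-K$ is invertible on centered functions.

**Theorem 5.1.** *Under (8), Algorithm 2 is $\epsilon$-private on all inputs. Under the reference laws,*

$$\mathbb E[Y\mid\xi_j=\xi]=v_j(\xi)\quad\text{for every }j\text{ and }\xi,\qquad \mathbb EYY^\top\preceq1200\,I.$$

*Proof. Privacy.* Couple steps 1 and 2 on neighboring inputs so that the vectors $\tilde\xi$ differ in at most one coordinate. The normalized densities in step 3 then have ratio at most

$$\Big(\frac{1+\epsilon/5}{1-\epsilon/5}\Big)^2\le e^\epsilon.$$

Step 4 is post-processing.

*The planted law.* Under $P_j$, the accepted records contribute the measure $\frac12P_j^{g_0}$, and the replacements contribute the other half. Given $g_0$, the vector $\tilde\xi$ therefore has law $\bigotimes_jP_j^{g_0}$. So step 3 samples the exact posterior. In particular, $g\sim\gamma$, and $g,g_0$ are conditionally i.i.d. given $\tilde\xi$. Hence $K=T^*T$, where

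$$Tf=\mathbb E[f(g_0)\mid\tilde\xi],\qquad T^*F=\mathbb E[F(\tilde\xi)\mid g_0].$$

*The norm of $K$.* We have $\nabla_g\sigma(v,g)=\cos(\langle v,g\rangle/\|v\|)\,v$. For a unit vector $u$, the Fisher information in $\tilde\xi$ about $g_0$ in direction $u$ is

$$\sum_j\int\frac{(\partial_uh_j)^2}{1+h_j}\,dP_j\le\frac54\cdot\frac1{100}\sum_j\mathbb E\langle u,v_j\rangle^2\le\frac1{80}.$$

For bounded $F$, differentiation under the integral and Cauchy–Schwarz give

$$\|\nabla T^*F(g_0)\|^2\le\tfrac1{80}\operatorname{Var}(F\mid g_0).$$

The Gaussian Poincaré inequality, $\operatorname{Var}_\gamma\phi\le\mathbb E_\gamma\|\nabla\phi\|^2$, now yields $\operatorname{Var}(T^*F)\le\operatorname{Var}(F)/80$. By density, this holds for all square-integrable $F$. Thus $\|K\|\le1/80$ on centered functions in $L^2(\gamma)$. Consequently $(I-K)^{-1}\iota$ exists, and

$$\mathbb EYY^\top\preceq400e\,(80/79)^2I\preceq1200\,I.$$

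*The influence of one record.* Fix $\xi_j=\xi$ and a centered $f\in L^2(\gamma)$. Write $h=h_j(\cdot,\xi)$, and let brackets denote the inner product in $L^2(\gamma)$.

If record $j$ is replaced, then $\tilde\xi$ has the planted law given $g_0$. This case contributes $\frac12\langle Kf,1-h\rangle$ to $\mathbb E[f(g)\mid\xi_j=\xi]$.

For the case of acceptance, put

$$\ell(g)=(1+h(g))\prod_{i\ne j}(1+h_i(g,\tilde\xi_i)).$$

The contribution is

$$\frac12\int\Big(\int\ell\,d\gamma\Big)\frac{\int f\ell\,d\gamma}{\int\ell\,d\gamma}\ \prod_{i\ne j}dP_i(\tilde\xi_i)=\frac12\langle f,1+h\rangle,$$

because each factor $1+h_i$ integrates to one. Adding the two cases gives

$$\mathbb E[f(g)\mid\xi_j=\xi]=\tfrac12\langle(I-K)f,h\rangle. \tag{9}$$

Gaussian integration by parts gives $\int g\,\sigma(v,g)\,d\gamma=e^{-1/2}v$. Since $\mathbb Ev_j=0$, it follows that $\langle\iota,h\rangle=v_j(\xi)/(10\sqrt e)$. Apply (9) to each coordinate of $20\sqrt e\,(I-K)^{-1}\iota$. ∎

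This yields a comparison with all Rényi-private mechanisms. Consider a parametric model for the independent records. At a given parameter value, let its score be $S=\sum_js_j(\xi_j)$, with centered square-integrable summands. The Fisher information of an output $Z$ at that value is $\mathcal I_Z=\operatorname{Cov}(\mathbb E[S\mid Z])$.

**Corollary 5.2.** *For every $\epsilon$-Rényi private mechanism $Z$, there is an $\epsilon$-private mechanism $Y$, depending on the given parameter value, such that*

$$\mathcal I_Y\succeq\mathcal I_Z/2400.$$

*Proof.* Put $R=\mathcal I_Z^{-1/2}\,\mathbb E[S\mid Z]$, using the pseudo-inverse if necessary. Then $R$ is centered and $\operatorname{Cov}R\preceq I$. Define

$$v_j(\xi)=2^{-1/2}\,\mathbb E[R\mid\xi_j=\xi].$$

The law of $Z$ given $\xi_j=\xi$ has $\chi^2$-divergence at most $2\epsilon^2$ from its marginal. Cauchy–Schwarz therefore gives $\|v_j(\xi)\|\le\epsilon$. The variables $v_j(\xi_j)$ are projections of $R/\sqrt2$ onto mutually orthogonal spaces, so Bessel's inequality gives the last condition in (8).

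The output of Theorem 5.1 satisfies

$$\mathbb EYS^\top=\sum_j\mathbb Ev_js_j^\top=2^{-1/2}\,\mathcal I_Z^{1/2}.$$

For any $u$, apply Cauchy–Schwarz to $\langle\mathcal I_Z^{1/2}u,Y\rangle$ and $\mathbb E[\langle u,S\rangle\mid Y]$. This gives

$$\tfrac12(u^\top\mathcal I_Zu)^2\le1200\,(u^\top\mathcal I_Zu)(u^\top\mathcal I_Yu),$$

which proves the claim. ∎

## 6 PRIVATE GOSSIP WITH GENERAL NOISE

We return to regression, with any noise density $p$ of bounded variation. In this section each agent has already collected $t$ records, and gossip takes place afterwards.

Let $\kappa=d/(t\epsilon^2)$, and choose $\psi$ attaining at least half the supremum in (2). Set

$$a^2=\frac{d+2}{t(\mathbb E\psi^2+3\kappa)},\qquad v(x,s)=a\,\psi(s)\,x,\qquad b=\frac{ta\,\mathbb E\psi'}{d+2}.$$

Take the law $P$ of $(x,z)$ as the reference law for each record, and take $v_j=v$. Then (8) holds, and

$$b^2\ge\frac{tJ_p(\kappa)}{18d}. \tag{10}$$

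**Algorithm 3 (Planted Gossip Regression).**

1. Each of the first $\lfloor N/2\rfloor$ agents takes its first record and clips $y$ to $[-2,2]$. It releases $(d+2)xy$ plus independent Laplace noise of scale $4(d+2)\sqrt d/\epsilon$ in each coordinate.
2. Average these releases by gossip. Agent $i$ projects its result onto the unit ball to obtain a pilot $\theta_i^0$.
3. Each remaining agent applies Algorithm 2 to its records $(x_j,y_j-x_j^\top\theta_i^0)$. It releases $\theta_i^0+Y_i/b$.
4. Average these releases by gossip, project onto the unit ball, and report.

Each averaging phase uses $\lceil C\log N/(1-\lambda_2)\rceil$ activations. Agents with no release start the phase at zero, and the result is rescaled by the inverse of the participating fraction.

**Theorem 6.1.** *Algorithm 3 is $\epsilon$-private. Fix $d,t,\epsilon$ and a mean-zero density $p$ of bounded variation on $[-1,1]$. Along any sequence of connected graphs, its largest agent risk $\mathcal R_N$ satisfies*

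$$\limsup_{N\to\infty}N\mathcal R_N\le\frac{Cd^2}{t\,J_p(d/(t\epsilon^2))}.$$

*For $t\ge d$, this matches Theorem 4.1 up to an absolute constant.*

*Proof.* Each agent makes one release. It is $\epsilon$-private conditionally on the earlier transcript, by the Laplace mechanism or Theorem 5.1. This proves privacy. Below, constants in $O(\cdot)$ may depend on $d,t,\epsilon,p,\psi$, but not on $N$ or $\theta^*$.

By (1) and Markov's inequality, all gossip weights are within $N^{-3}$ of $1/N$, except with probability $O(N^{-3})$. The exceptional event contributes $O(N^{-3})$ to the risk, so we condition on activations outside it.

The releases in step 1 are independent and unbiased, and have bounded fourth moments. Therefore $\Delta_i=\theta^*-\theta_i^0$ satisfies

$$\|\Delta_i\|\le2,\qquad \mathbb E\|\Delta_i\|^4=O(N^{-2}).$$

Condition on the first phase. An agent with pilot error $\Delta$ feeds Algorithm 2 independent records with the law $P_\Delta$ of $(x,z+x^\top\Delta)$. Since $p$ has bounded variation, the signed measure $\nu=P_\Delta-P$ has total variation $O(\|\Delta\|)$.

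Pure privacy implies that the conditional second moment of $Y$ on any input is at most $e^{\epsilon t}$ times its second moment under $P^{\otimes t}$. We may therefore expand $(P+\nu)^{\otimes t}$ term by term. Theorem 5.1 identifies the constant and linear terms:

$$\mathbb E_\Delta Y=t\int v\,d\nu+O(\|\Delta\|^2)=b\Delta+O(\|\Delta\|^2),$$

$$\mathbb E_\Delta\|Y\|^2\le1200d+O(\|\Delta\|).$$

The second equality in the first line is Taylor's formula for $\psi$.

The releases in step 3 are thus conditionally independent. Their means are $\theta^*+O(\|\Delta_i\|^2)$, and their total variances are at most $1200d/b^2+O(\|\Delta_i\|)$. There are at least $N/2$ of them, so their average has mean square error at most

$$\frac{2400d}{Nb^2}+o(1/N).$$

The gossip result differs from this average by $O(N^{-2})$ in $L^2$. Inequality (10) completes the proof. ∎
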